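# The Limits of Exact Decomposed Learning under Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are often trained under linear constraints on their outputs. Decomposed Learning (DecL) speeds up training by comparing each gold output only with the outputs within some Hamming radius of it. For singleton scores, separable data and subadditive losses, Samdani and Roth (2012) state that radius $3k$ is equivalent to global learning under $k$ constraints with 0/1 coefficients, provided that any two variables share at most one constraint. We show that this is false, and that the optimal worst-case radius is $\Theta(k^2)$. It is $\Theta(k^4)$ if two variables may share two constraints, and $2^{\Theta(k)}$ if they may share any fixed larger number. The quadratic bound is attained by binary images with prescribed row, column and diagonal sums. For suitable sums, every exact decomposition must vary a constant fraction of the pixels at once, on every separable training set with a nonzero input.

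## 1. Introduction

Many prediction tasks assign labels to a set of variables that are tied together by constraints. Global learning (GL) trains such a predictor by separating each gold output from all other feasible outputs, which can be expensive. Decomposed Learning (Samdani & Roth, 2012) separates it only from a neighborhood. The variant DecL-$r$ uses the feasible outputs within Hamming distance $r$, and it is called *exact* when it admits the same weights as GL. Samdani and Roth bound the radius needed for exactness by the number of constraints alone. Their Corollary 3, which we call the *$3k$ claim*, concerns $k$ linear constraints with 0/1 coefficients in which two variables occur together at most once. It asserts that DecL-$3k$ is then exact for singleton scores, separable data and subadditive losses.

We ask how far this guarantee can be improved, either by lowering the radius or by relaxing the condition on pairs. It turns out that the radius has to be raised. We give a counterexample with 36 constraints, and then determine the optimal worst-case radius $R_t(k)$ in the same setting when two variables may share $t$ constraints:

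| Shared constraints | $t=1$ | $t=2$ | fixed $t\ge3$ |
|---|---|---|---|
| Optimal radius $R_t(k)$ | $\Theta(k^2)$ | $\Theta(k^4)$ | $2^{\Theta(k)}$ |

All three lower bounds hold even if each variable occurs in at most three constraints. If each occurs in at most two, the $3k$ bound is valid. Our main construction shows that the case $t=1$ is attained by a familiar system, the row, column and diagonal sums of a binary image. Two images can differ in a constant fraction of their pixels and yet be the only images with their sums. A variant has exponentially many feasible images, and a training example for which none of the competing images can be left out of an exact neighborhood.

Several lines of work bear on these results. Pseudo-max training (Sontag et al., 2010) also uses local comparisons, but aims at consistency in the limit. Lower bounds on exact neighborhoods go back to Savage et al. (1976), and our reduction to zero-sum families is the test-set argument of Graver (1975). Long minimal zero-sum families were built by Alon & Vũ (1997) and, by repeated doubling, by Plagne & Tringali (2015). Kuhlmann et al. (2026) found the exact exponential growth rate for sparse vectors with entries in $\{-1,0,1\}$. Their result is the closest to our case $t\ge3$, which differs in forbidding mixed signs within a vector. These works allow vectors to be repeated freely. For $t\le2$ a vector with three nonzero entries cannot be repeated, and our task is to carry out the doubling without repetition in few constraints. In discrete tomography, four-pixel switches connect all images with given row and column sums (Ryser, 1957). With more directions, irreducible moves can be arbitrarily large (Kong & Herman, 1998) and reconstruction is unstable (Alpers et al., 2001). As far as we know, it has not been shown before that such a move can fill a constant fraction of the grid.

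Sec. 2 fixes the setting and Sec. 3 gives the small counterexample. Sec. 4 states the general results, and the supplement proves them.

## 2. Problem Setting

An output is a vector $y\in\{0,1\}^n$. The feasible outputs are
$$\mathcal Y=\{y\in\{0,1\}^n : Ay\bowtie b\},\qquad A\in\{0,1\}^{k\times n},$$
where $\bowtie$ is one of $\le$, $=$, $\ge$. We write $\mathcal Y_=$ for the set of binary solutions of $Ay=b$, and $s(y,y')=\{i:y_i\ne y'_i\}$.

**Degree and overlap:** The *degree* of a variable is the number of constraints that contain it. The *overlap* of $A$ is the largest number of constraints shared by two different variables. The hypothesis of the $3k$ claim is that the overlap is at most one. (If it were read as degree at most one, the constraints would be independent and DecL-2 would already be exact.)

**Inference:** We use singleton scoring functions $f(x,y;w)=\sum_i y_i\,w_i\cdot x$. The prediction for $x$ maximizes $f$ over $\mathcal Y$.

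**Global and decomposed learning:** We are given data $D=\{(x^j,y^j)\}$ with $y^j\in\mathcal Y$, and a loss $\Delta\ge0$ with $\Delta(y,y)=0$. The margin condition for example $j$ and output $y$ is
$$f(x^j,y^j;w)\ \ge\ f(x^j,y;w)+\Delta(y^j,y).\tag{1}$$
Let $W^*$ be the set of weights that satisfy (1) for all $j$ and all $y\in\mathcal Y$. The data are *separable* if $W^*\neq\emptyset$. Given neighborhoods $nbr(y^j)\subseteq\mathcal Y$, let $W^{dec}$ be the set of weights that satisfy (1) for all $j$ and all $y\in nbr(y^j)$.

DecL-$r$ uses $nbr(y^j)=\{y\in\mathcal Y:|s(y^j,y)|\le r\}$. A general *decomposition* is a collection of index sets, and it admits $y$ when $s(y^j,y)$ lies inside one of them. A lower bound on $r$ therefore also bounds the size of the largest set used by any exact choice of decompositions.

**Exactness:** DecL is *exact* if $W^{dec}=W^*$.

**Subadditivity:** $\Delta$ is *subadditive* if $\Delta(y,y')\le\Delta(y,y^1)+\Delta(y,y^2)$ for all feasible outputs with $s(y,y')=s(y,y^1)\cup s(y,y^2)$. Examples are the Hamming loss, the zero-one loss and the perceptron loss $\Delta=0$.

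**Definition 1.** *For $t\ge1$, let $R_t(k)$ be the least $r$ such that DecL-$r$ is exact for every system of $k$ constraints with overlap at most $t$, on any number of variables, for all separable data and all subadditive losses.*

Since zero rows can be added to $A$, the function $R_t(k)$ is nondecreasing in $k$. The $3k$ claim says that $R_1(k)\le3k$.

## 3. Decomposed Learning: A Counterexample

Index $k=36$ constraints by pairs $(h,a)$ with $h\in\{0,1,2,3\}$ and $a\in\mathbb Z_9$. The variables form five layers.

- **Layer 0** is a single variable, which occurs in all nine constraints $(0,a)$.
- **Layer $h\in\{1,2,3\}$** has a variable for each $a\in\mathbb Z_9$ and $1\le i\le2^{h-1}$. It occurs in $(h-1,a)$, $(h,a-i)$ and $(h,a+i)$.
- **Layer 4** has eight variables for each $a$, which occur only in $(3,a)$.

There are $1+9+18+36+72=136$ variables. The overlap is one, because any two of the three constraints of a variable in layers 1–3 determine $h$, $a$ and $i$. This uses that 2 is invertible modulo 9 and that $1\le i\le4$.

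Constraint $(h,a)$ contains $2^h$ variables of layer $h$ and $2^h$ of layer $h+1$. Require their sum to equal $2^h$, and let $n_h$ count the ones in layer $h$. Summing over $a$ gives
$$9n_0+n_1=9,\qquad 2n_h+n_{h+1}=9\cdot2^h\quad(h=1,2,3).$$
So $(n_0,\dots,n_4)$ is $(1,0,18,0,72)$ or $(0,9,0,36,0)$. Hence there are exactly two feasible outputs, the indicator of the even layers and the indicator of the odd layers. They are at distance $136>108=3k$.

Take the odd layers as the gold output for the input $x=1$. Its DecL-108 neighborhood contains no other output, so $W^{dec}$ contains every weight vector. The data are separable, by a large negative weight on layer 0. However, weight 1 on layer 0 and weight 0 elsewhere gets all 136 labels wrong. Thus DecL-$3k$ is not exact.

For comparison, the radius $k+1$ that Samdani and Roth give for $k$ clauses cannot be lowered. Take the Horn clauses $\neg y_i\vee y_{i+1}$ for $1\le i\le k$, the input $x=1$, the gold output $0$, and $\Delta=0$. The weights $(k+1,-1,\dots,-1)$ violate (1) only at the all-ones output.

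## 4. Theoretical Analysis

The counterexample works because one variable decides whether anything can change. We first isolate this property.

**Definition 2.** *A variable $\tau$ is a **trigger of size $N$** at $y^\circ\in\mathcal Y_=$ if $\mathcal Y_=\ne\{y^\circ\}$ and every $y\in\mathcal Y_=\setminus\{y^\circ\}$ satisfies $\tau\in s(y^\circ,y)$ and $|s(y^\circ,y)|=N$.*

**Theorem 1.** *Suppose that there is a trigger of size $N$ at $y^\circ$, and let $\Delta$ be any loss.*

*(a) Under equality constraints, DecL-$r$ with $r<N$ is inexact on every separable data set that contains a nonzero input.*

*(b) Under each of $\le$, $=$, $\ge$, the data set $\{(1,y^\circ)\}$ is separable, and every exact neighborhood for it contains all of $\mathcal Y_=\setminus\{y^\circ\}$.*

Part (a) says that more data cannot restore exactness. Part (b) applies to arbitrary neighborhoods, including ones chosen with full knowledge of the constraints, the gold output and $W^*$.

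For upper bounds we use a combinatorial description of $R_t(k)$. A *signed family* is a list of vectors $\pm A_1,\dots,\pm A_N$ with $A_i\in\{0,1\}^k$, repetitions allowed. Its degrees and overlap are those of the matrix with columns $A_i$. A nonempty family is *minimal* if it sums to zero and no nonempty proper subfamily does.

**Theorem 2.** *For $t\ge1$, $R_t(k)$ is the greatest length of a minimal signed family in dimension $k$ with overlap at most $t$. Its value is unchanged if we fix the relation $\bowtie$ and fix $\Delta$ to be the Hamming, zero-one or perceptron loss.*

The same argument recovers the $3k$ bound under a different hypothesis.

**Corollary 1.** *If every variable has degree at most two, then DecL-$(2k+1)$ is exact for separable data and subadditive $\Delta$.*

### 4.1. Exactness for Overlap One

Let the variables be the $n=m^2$ pixels $(i,j)$ of an $m\times m$ image. The *line-sum constraints* prescribe the number of ones in each row, each column and each diagonal $i+j=\text{const}$. There are $k=4m-1$ of them. Every pixel has degree three, and the overlap is one because two pixels lie on at most one common line.

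**Theorem 3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $m$, each of the following holds for some choice of line sums.*

*(a) $\mathcal Y_=$ consists of exactly two images, and they differ in at least $cn$ pixels.*

*(b) $\mathcal Y_=$ contains more than $2^{cn}$ images and has a trigger of size at least $cn$.*

By Theorem 1, both instances need radius $\Omega(n)$, whereas $3k$ is only $O(\sqrt n)$. The second also has a training example on which exact decomposed learning must use every comparison that GL uses.

The construction is built from checkerboards of four rectangles. The row and column sums freeze all pixels outside the checkerboards. The diagonal sums pass a change from small checkerboards to ones of twice the area. Since the side lengths grow geometrically, the largest checkerboard fills a constant fraction of the image.

**Corollary 2.** *$R_1(k)=\Theta(k^2)$. For $k\ge2$, $R_1(k)\le3k(k-1)/2$.*

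We can also count the outputs that an exact neighborhood needs when $n$ is large. The $3k$ claim would give $n^{O(k)}$.

**Corollary 3.** *Let $k$ be sufficiently large and $n\ge2k^2$. Consider systems with $k$ constraints, overlap at most one and at most $n$ variables, with separable data and subadditive $\Delta$. There are always exact neighborhoods with $(n/k^2)^{O(k^2)}$ outputs each. For some system and some training example, every exact neighborhood has $(n/k^2)^{\Omega(k^2)}$ outputs.*

For line sums in two directions, Cor. 1 gives radius $O(\sqrt n)$. Every larger fixed set of directions needs radius $\Omega(n)$ in the worst case.

**Corollary 4.** *Fix three or more pairwise non-parallel directions in $\mathbb Z^2$. For all sufficiently large $m$, there are line sums in these directions that are met by exactly two $m\times m$ images, and these images differ in $\Omega(m^2)$ pixels. The constant depends on the directions.*

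### 4.2. Exactness for Larger Overlaps

Allowing a second shared constraint squares the order of the radius.

**Theorem 4.** *$R_2(k)=\Theta(k^4)$, and $R_2(k)\le k^4$ for $k\ge2$. The lower bound holds with degrees at most three.*

The exponent has two sources. Distinct variables of degree three can amplify one change into $\Theta(k^3)$ changes. Repeated variables of degree two can then carry each of those through $\Theta(k)$ further constraints. With overlap three the amplifying variables can themselves be repeated, and no polynomial bound remains.

**Theorem 5.** *For $t\ge3$ and $k\ge4$,*
$$2^{k/3}\ \le\ R_t(k)\ \le\ k^{O(t)}\,t^{k/2},$$
*and the lower bound holds with degrees at most three. If $q\le t-2$ is a prime power, then also $R_t(k)=\Omega_q\big((q-1)^{k/2}\big)$. Consequently, the lower and upper limits of $R_t(k)^{1/k}$ as $k\to\infty$ are both $(1-o(1))\sqrt t$ as $t\to\infty$.*

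## 5. Conclusion

We showed that the $3k$ guarantee for decomposed learning fails, and that the best guarantee under its hypotheses is quadratic in the number of constraints. A polynomial guarantee survives when two variables may share two constraints, and no further. These are worst-case results about the size of exact neighborhoods. They do not rule out searching a large neighborhood efficiently, and they do not affect Samdani and Roth's experiments or their theorem on pairwise Markov networks. We have not optimized our constants, and the leading constants of $R_1$ and $R_2$ remain open.

## References

Alon, N. and Vũ, V. H. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79, 1997.

Alpers, A., Gritzmann, P., and Thorens, L. Stability and instability in discrete tomography. In *Digital and Image Geometry*, LNCS 2243, 2001.

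Fishburn, P. C., Lagarias, J. C., Reeds, J. A., and Shepp, L. A. Sets uniquely determined by projections on axes II: Discrete case. *Discrete Math.*, 91, 1991.

Graver, J. E. On the foundations of linear and integer linear programming I. *Math. Programming*, 9, 1975.

Kong, T. Y. and Herman, G. T. On which grids can tomographic equivalence of binary pictures be characterized in terms of elementary switching operations? *Int. J. Imaging Syst. Technol.*, 9, 1998.

Kuhlmann, S., Oertel, T., and Wengiel, N. Davenport constants of high-dimensional integer sets. arXiv:2611.14140, 2026.

Plagne, A. and Tringali, S. The Davenport constant of a box. *Acta Arith.*, 171, 2015.

Ryser, H. J. Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.*, 9, 1957.

Samdani, R. and Roth, D. Efficient decomposed learning for structured prediction. In *ICML*, 2012. arXiv:1206.4630.

Savage, S., Weiner, P., and Bagchi, A. Neighborhood search algorithms for guaranteeing optimal traveling salesman tours must be inefficient. *J. Comput. Syst. Sci.*, 12, 1976.

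Sontag, D., Meshi, O., Jaakkola, T., and Globerson, A. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

van Dalen, B. Stability results for uniquely determined sets from two directions in discrete tomography. arXiv:0804.0316, 2008.

---

# Supplement

## A. General Results

### Proof of Theorem 1

(a) All outputs other than $y^\circ$ agree on $\tau$ and are at distance $N$ from $y^\circ$. So any two outputs at distance less than $N$ agree on $\tau$, and membership in $W^{dec}$ does not depend on $w_\tau$.

Take $w\in W^*$, an example with $x^j\ne0$, and a feasible $y$ with $y_\tau\ne y^j_\tau$. Add $M(y_\tau-y^j_\tau)x^j$ to $w_\tau$. The new weights remain in $W^{dec}$, while $f(x^j,y;w)-f(x^j,y^j;w)$ grows by $M\|x^j\|^2$. For large $M$ they leave $W^*$.

(b) Put $g_i=(1-2y^\circ_i)w_i$. The score of $y$ minus the score of $y^\circ$ is
$$g(y)=\sum_{i\in s(y^\circ,y)}g_i .$$
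Let $M=1+\max_{y\in\mathcal Y}\Delta(y^\circ,y)$. Setting every $g_i=-M$ shows that the data are separable.

Fix $y'\in\mathcal Y_=\setminus\{y^\circ\}$. Set $g_\tau=1$, set $g_i=0$ on the rest of $s(y^\circ,y')$, and set $g_i=-M$ elsewhere. Then $g(y')=1$, so (1) fails at $y'$. Any $y\in\mathcal Y_=\setminus\{y^\circ,y'\}$ changes a different set of $N$ variables, and hence a variable outside $s(y^\circ,y')$. Thus $g(y)\le1-M$, and (1) holds at $y$.

For the relation $\le$, add $M'A^\top\mathbf 1$ to $w$. This changes $g(y)$ by $M'\mathbf 1^\top(Ay-b)$, which is zero on $\mathcal Y_=$ and at most $-M'$ on the rest of $\mathcal Y$. For the relation $\ge$, subtract it instead. With $M'$ large, $y'$ is the only feasible output at which (1) fails. So every exact neighborhood contains $y'$. ∎

### Proof of Theorem 2

Given a minimal family of length $N$, set $y^\circ_i=0$ for its members with sign $+$ and $y^\circ_i=1$ for the others. Put $b=Ay^\circ$. Flipping a set of variables preserves $Ay=b$ exactly when the corresponding subfamily sums to zero. Hence $\mathcal Y_==\{y^\circ,\mathbf 1-y^\circ\}$, and every variable is a trigger of size $N$. By Theorem 1(b), radius $N$ is necessary for each relation and each loss.

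Conversely, suppose that all minimal families of overlap at most $t$ have length at most $r$. Let $w\in W^{dec}$ for DecL-$r$. We prove (1) for all $y\in\mathcal Y$ by induction on $|s(y^j,y)|$. It holds by assumption when $|s(y^j,y)|\le r$.

Otherwise, form the family of vectors $(y_i-y^j_i)A_i$ for $i\in s(y^j,y)$. Its sum is $\sigma=A(y-y^j)$. For each coordinate $\rho$, append $|\sigma_\rho|$ *slack* vectors $-\operatorname{sign}(\sigma_\rho)e_\rho$. The enlarged family sums to zero, has overlap at most $t$, and has length greater than $r$. It therefore splits into two nonempty zero-sum parts. Neither part consists only of slack vectors, since the slack vectors in one coordinate all have the same sign.

Let $y'$ and $y''$ be obtained from $y^j$ by flipping the variables of the two parts. Then $A(y'-y^j)$ is minus the sum of the slack vectors in the first part. So $Ay'$ lies coordinatewise between $Ay^j$ and $Ay$, and $y'$ is feasible. The same holds for $y''$. By induction, both satisfy (1). Their score differences from $y^j$ add up to that of $y$, so subadditivity gives (1) for $y$. ∎

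### Families of degree two

The next lemma uses alternating paths, much like the staircase decompositions of two-direction tomography (see van Dalen, 2008).

**Lemma 1.** *Let $F$ be a signed family in dimension $k$, with degrees one or two and with sum $\sigma$. If no nonempty proper subfamily sums to zero, then $|F|\le(2k+1)\max(1,\|\sigma\|_1)$.*

*Proof.* In each coordinate, pair entries $+1$ with entries $-1$ as far as possible. Exactly $\|\sigma\|_1$ entries remain unpaired. Treat each pair as a link between two members of $F$. The components of the resulting multigraph are paths and cycles, and signs alternate along them.

List a component in order as $v_1,\dots,v_p$, and let $\rho_i$ be the coordinate of the link from $v_i$ to $v_{i+1}$. If $p-1>2k$, there are $i<i'$ of equal parity with $\rho_i=\rho_{i'}$. Then
$$v_{i+1}+\dots+v_{i'}=\pm(e_{\rho_i}-e_{\rho_{i'}})=0,$$
which contradicts the hypothesis. So each component has at most $2k+1$ members. If there are several components, none sums to zero, and so each contains an unpaired entry. ∎

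**Proof of Corollary 1.** If all degrees are at most two, the same is true of the enlarged family in the proof of Theorem 2. A minimal family that contains the zero vector has length one. By Lemma 1, every other minimal family with degrees at most two has length at most $2k+1$. The induction therefore applies with $r=2k+1$. ∎

## B. Overlap One

### Proof of Theorem 3

We work in $\mathbb Z^2$, where pixel $(i,j)$ lies in row $i$, column $j$ and diagonal $i+j$. Fix $L\ge1$.

**Blocks.** Let $u_h=2^{\lfloor h/2\rfloor}$. An *$h$-block* is a rectangle with $u_h$ consecutive rows and $u_{h+1}$ consecutive columns. It has $2^h$ pixels and meets $\ell_h=u_h+u_{h+1}-1$ consecutive diagonals. Its *anchor* is the lowest of them. If the anchor is $\alpha$, the numbers of its pixels on the diagonals are the coefficients of $z^\alpha K_h(z)$, where
$$K_h(z)=(1+z+\dots+z^{u_h-1})(1+z+\dots+z^{u_{h+1}-1}).$$
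Since $u_{h+2}=2u_h$,
$$K_{h+1}=(1+z^{u_h})K_h,\qquad \ell_{h+1}=\ell_h+u_h.\tag{2}$$

**Bands.** Define
$$p_0=1,\quad q_0=2,\quad p_{h+1}=q_h+\ell_{h+1},\quad q_{h+1}=2p_{h+1}-p_h.$$
We have $q_{h+1}-p_{h+1}=p_{h+1}-p_h=(q_h-p_h)+\ell_{h+1}$. Hence $q_h-p_h=\ell_0+\dots+\ell_h$, and $p_h,q_h=O(2^{h/2})$.

For $\alpha\in\{\pm p_h,\pm q_h\}$, the *band* at $\alpha$ is the set of diagonals $[\alpha,\alpha+\ell_h)$. The starting points are ordered as
$$\dots<-p_1<-q_0<-p_0<p_0<q_0<p_1<q_1<\cdots.$$
Two consecutive ones differ by at least the length of either band. So all bands are disjoint.

**Switches.** Suppose that $\alpha+\alpha'=\beta+\beta'$. Take an $h$-block $I\times J$ with anchor $\alpha$, and put $I'=I+(\beta-\alpha)$ and $J'=J+(\beta'-\alpha)$. The *switch* $S_h(\alpha,\alpha';\beta,\beta')$ consists of

- two positive blocks $I\times J$ and $I'\times J'$, with anchors $\alpha$ and $\alpha'$;
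- two negative blocks $I'\times J$ and $I\times J'$, with anchors $\beta$ and $\beta'$.

We use the following switches, where $0\le h<L$:
$$\begin{aligned}
T&=S_0(p_0,\,-p_0;\ q_0,\,-q_0),\\
P_h^\pm&=S_h(\pm p_{h+1},\ \pm p_{h+1}+u_h;\ \ \pm p_h,\ \pm q_{h+1}+u_h),\\
Q_h&=S_h(q_h,\,-q_h;\ q_{h+1},\,-q_{h+1}),\\
E&=S_L(q_L,\,-q_L;\ p_L,\,-p_L).
\end{aligned}$$
The anchor condition for $P_h^\pm$ is $2p_{h+1}=p_h+q_{h+1}$, which holds by definition. By (2), every block lies within one band. Within a switch, blocks of opposite signs lie in different bands, so their anchors differ by at least $\ell_h\ge u_{h+1}\ge u_h$. Thus $I\cap I'=\emptyset$ and $J\cap J'=\emptyset$, and the four blocks partition $(I\cup I')\times(J\cup J')$.

**Placement.** Translating a switch by $(a,-a)$ does not change its anchors. Let the integer $M_h=O(2^{h/2})$ bound both the row span of each listed switch of $h$-blocks and the absolute values of its diagonals. Assign consecutive disjoint intervals of integers to the switches, of length $3M_h$ for a switch of $h$-blocks. Translate each switch so that its rows lie in the middle third of its interval.

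Since $-j=i-(i+j)$, the negatives of its column indices then lie in its interval too. So different switches share no row and no column. All switches fit in a square of side $C2^{L/2}$, where $C$ is an absolute constant. We take $C$ large enough to allow a second copy of $E$.

Given a large $m$, choose the largest $L$ with $C2^{L/2}\le m$, and take an $m\times m$ grid that contains the switches. Then
$$2^L\ \ge\ m^2/(2C^2).\tag{3}$$

**The image $y^\circ$.** Number the switches $1,2,\dots$. Let $\lambda(i)$ be the number of the switch that uses row $i$, or $0$ if there is none. Let $\mu(j)$ be the number of the switch that uses column $j$, or $-1$ if there is none. Then $\lambda(i)=\mu(j)$ exactly when $(i,j)$ belongs to a switch.

Set $y^\circ=0$ on positive blocks and $y^\circ=1$ on negative blocks. Elsewhere set $y^\circ_{ij}=1$ if $\lambda(i)>\mu(j)$, and $y^\circ_{ij}=0$ if $\lambda(i)<\mu(j)$. Prescribe the line sums of $y^\circ$.

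**Step 1: flipping all switches is feasible.** Flipping a whole switch preserves the row and column sums. Record changes in the diagonal sums by Laurent polynomials, and put
$$\Phi_h=K_h\,(z^{p_h}+z^{-p_h}-z^{q_h}-z^{-q_h}).$$
The switch $T$ contributes $\Phi_0$, and $E$ contributes $-\Phi_L$. Together $P_h^+$, $P_h^-$ and $Q_h$ contribute
$$(1+z^{u_h})K_h\,(z^{p_{h+1}}+z^{-p_{h+1}}-z^{q_{h+1}}-z^{-q_{h+1}})-\Phi_h,$$
which equals $\Phi_{h+1}-\Phi_h$ by (2). The total telescopes to zero.

**Step 2: nothing else can change.** We use the additivity argument of Fishburn et al. (1991). If $y$ has the same row and column sums as $y^\circ$, then
$$\sum_{i,j}\big(\lambda(i)-\mu(j)\big)\big(y^\circ_{ij}-y_{ij}\big)=0.$$
Every term is nonnegative. Hence $y=y^\circ$ outside the switches.

**Step 3: the switches flip together.** Let $y$ be feasible. For a switch $S$, sum the row constraints over $I$ and over $I'$, and sum the column constraints over $J$. By Step 2, this shows that $y$ flips the same number $\nu(S)$ of pixels in each of the four blocks of $S$. Put $\varepsilon=\nu(T)\in\{0,1\}$.

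Now sum the diagonal constraints over each band. The bands at $\pm p_0$ and $q_0$ give $\nu(P_0^\pm)=\nu(Q_0)=\varepsilon$. For $h+1<L$, the bands at $\pm p_{h+1}$ and $q_{h+1}$ give
$$\nu(P^\pm_{h+1})=2\nu(P^\pm_h),\qquad \nu(Q_{h+1})=\nu(P_h^+)+\nu(Q_h).$$
The band at $p_L$ gives $\nu(E)=2\nu(P^+_{L-1})$. So every $h$-block has exactly $2^h\varepsilon$ of its $2^h$ pixels flipped.

Hence there are exactly two feasible images, and their distance is
$$N=4\big(1+3(2^L-1)+2^L\big)=16\cdot2^L-8.$$
With (3), this proves (a).

**Many images.** For (b), add a second copy $E'$ of $E$, with the same anchors and its own rows and columns. Step 2 is unchanged. In Step 3 only the last equation changes, and it becomes $\nu(E)+\nu(E')=2^L\varepsilon$. So every feasible $y\ne y^\circ$ flips $T$ and exactly $N$ pixels in all.

Split each of $E$ and $E'$ into $2^L$ quadruples, each formed by the pixels in the same relative position in the four blocks. Flipping a quadruple preserves the row and column sums. Corresponding quadruples of $E$ and $E'$ have the same effect on the diagonals. In Step 1 we may therefore take each quadruple from either copy. This gives $2^{2^L}$ feasible images other than $y^\circ$, and any pixel of $T$ is a trigger of size $N$. With (3), this proves (b). ∎

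### Proof of Corollary 2

The lower bound follows from Theorems 1 and 3 with $m=\lfloor(k+1)/4\rfloor$.

For the upper bound, consider a minimal family of overlap at most one. We may assume that its length exceeds two, so it contains neither a zero vector nor two opposite vectors. Each pair of coordinates lies in at most one member. Hence at most $\binom k2$ members have degree two or more, and at most $k-1$ of those meet any given coordinate. The unit vectors in that coordinate all have one sign and must cancel those entries, so there are at most $k-1$ of them. The length is at most $\binom k2+k(k-1)$, and Theorem 2 applies. ∎

### Proof of Corollary 3

By Cor. 2, Hamming balls of radius $2k^2$ are exact. They contain at most $(en/2k^2)^{2k^2}\le(n/k^2)^{4k^2}$ outputs.

For the lower bound, take the construction for Theorem 3(a) with $m=\lfloor(k+1)/4\rfloor$, and put $a=\lfloor n/k^2\rfloor\ge\sqrt{n/k^2}$. Remove $E$ from the list of switches, treating its rows and columns as unused. For each of its $4\cdot2^L$ former pixels, add a group of $a$ new variables that occur only in that pixel's diagonal constraint. In $y^\circ$ they take the value that the pixel had in $E$. The overlap is still one, and there are at most $(a+1)m^2\le n$ variables.

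Step 2 still applies to the pixels, and Step 3 still applies to the remaining switches. Each of the four bands at $\pm p_L,\pm q_L$ forces exactly $2^L\varepsilon$ of its new variables to flip. Flipping all remaining switches and one variable from each group is feasible by Step 1. So we have a trigger of size $N$ and at least $a^{4\cdot2^L}=(n/k^2)^{\Omega(k^2)}$ outputs other than $y^\circ$. Theorem 1(b) completes the proof. ∎

### Proof of Corollary 4

Let the directions be $d_1,d_2,d_3,\dots$. Choose nonzero integer multiples $f_1$ of $d_1$ and $f_2$ of $d_2$ with $f_1-f_2$ parallel to $d_3$. The map $(i,j)\mapsto if_1+jf_2$ sends columns, rows and diagonals into lines of directions $d_1$, $d_2$ and $d_3$, and keeps distinct lines distinct. Call the image of the switches of Theorem 3(a) the *pattern*. Let the integer $M=O(2^{L/2})$ bound its diameter.

Let $G$ be the set of indices $a\ge4$ for which flipping the pattern changes some line sum in direction $d_a$. For each $H\subseteq G$, take a copy of the pattern translated by $M\sum_{a\in H}B^ad_a$, with signs reversed if $|H|$ is odd. Here $B$ is a large integer that depends only on the directions.

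For distinct $H,H'$ and any direction $d_e$, the determinant of the difference of the translations with $d_e$ is
$$M\sum_{a\in H\triangle H'}\pm B^a\det(d_a,d_e).$$
For large $B$ its absolute value exceeds $M\|d_e\|$, unless $H\triangle H'=\{e\}$. So two copies meet a common line of direction $d_e$ only in that case. In particular, they share no line in the first three directions.

Define $y^\circ$ as before, numbering the switches of all copies and labeling the lines of directions $d_2$ and $d_1$ in place of rows and columns. Steps 2 and 3 show that a feasible image changes nothing outside the copies, and flips each copy entirely or not at all. For $e\in G$, the copies $H$ and $H\triangle\{e\}$ have opposite nonzero effects in direction $d_e$, on lines that meet no other copy. They must therefore flip together. Hence either no copy flips or all do, and both choices are feasible.

The copies have at least $2^L$ pixels and fit in a square of side $O(2^{L/2})$. Taking $L$ as large as the grid allows proves the claim. ∎

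## C. Larger Overlaps

### A folded tree

Fix $L\ge0$ and $H\ge1$. Take disjoint nonempty sets of coordinates $U_h,V_h^0,V_h^1$ for $0\le h\le L$, and further coordinates $\rho_1,\dots,\rho_H$. Assign to every binary string $\omega$ of length $h\le L$ a triple
$$\big(u(\omega),v^0(\omega),v^1(\omega)\big)\in U_h\times V^0_h\times V_h^1.$$
Form the signed family with the following members.

- **Root:** $-e_{u(\emptyset)}$.
- **Nodes:** $e_{u(\omega)}+e_{v^0(\omega)}+e_{v^1(\omega)}$ for each $\omega$.
- **Edges:** for each $\omega$ and $a\in\{0,1\}$, the vector $-(e_{v^a(\omega)}+e_{u(\omega a)})$. When $\omega$ has length $L$, read $u(\omega a)$ as $\rho_1$.
- **Chain:** for each $1\le i\le H$, $2^{L+1}$ copies of $(-1)^{i+1}(e_{\rho_i}+e_{\rho_{i+1}})$, where $e_{\rho_{H+1}}$ is read as $0$.

**Lemma 2.** *This family is minimal for every assignment of triples.*

*Proof.* The three entries of each node are canceled by its two outgoing edges and by its incoming edge or the root. The $2^{L+1}$ last edges cancel the start of the chain, and the chain telescopes. So the sum is zero.

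Consider a zero-sum subfamily that contains the root $\varepsilon\in\{0,1\}$ times. Summing coordinates over $U_0$ shows that it has $\varepsilon$ nodes at level 0. Summing over $V_h^a$ shows that it has as many edges of type $a$ leaving level $h$ as nodes at level $h$. Summing over $U_{h+1}$ then shows that the number of nodes doubles at each level. So it has $2^h\varepsilon$ nodes at level $h$, and $2^h\varepsilon$ edges of each type leaving that level. The coordinates $\rho_1,\dots,\rho_H$ in turn force $2^{L+1}\varepsilon$ copies of each chain vector. The subfamily is therefore empty or the whole family. ∎

### Proof of Theorem 4

**Lower bound.** Give each of $U_h,V_h^0,V_h^1$ size $\lceil2^{h/3}\rceil$, and assign distinct triples to the $2^h$ strings of length $h$. The nodes then have distinct supports and all other members have degree at most two. So the overlap is at most two. These sets use at most
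$$6\sum_{h\le L}2^{h/3}<30\cdot2^{L/3}$$
coordinates. For $k\ge60$, take the largest $L$ with $30\cdot2^{L/3}\le k/2$, and take $H=\lfloor k/2\rfloor$. The chain alone has $H2^{L+1}>\lfloor k/2\rfloor(k/60)^3$ members. Lemma 2 and Theorem 2 give $R_2(k)=\Omega(k^4)$.

**Upper bound.** Take a minimal family of overlap at most two and length greater than one. Each triple of coordinates lies in at most one member, and $d\le3\binom d3$ for $d\ge3$. So at most $\binom k3$ members have degree three or more, and their degrees total at most $3\binom k3$. The remaining members thus have a sum of $\ell_1$-norm at most $3\binom k3$. By Lemma 1, the length is at most
$$\binom k3+(2k+1)\max\Big(1,\,3\binom k3\Big)\ \le\ k^4\qquad(k\ge2).\qquad∎$$

### Proof of Theorem 5

**Degree three.** In Lemma 2, let every set $U_h,V_h^a$ be a single coordinate. Take $H=1$ and $L+1=\lfloor(k-1)/3\rfloor$. The family uses at most $k$ coordinates and has degrees, hence overlap, at most three. Its length is at least $2^{L+2}\ge2^{k/3}$.

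**Upper bound.** We use the standard decomposition into circuits (see Kuhlmann et al., 2026, Lemma 2.1). In a minimal family of overlap at most $t$, at most $\binom k{t+1}\le k^{t+1}$ members have degree above $t$. If there are any, replace them by their sum, a single integer vector of norm at most $k^{t+2}$. The list still sums to zero and has no nonempty proper zero-sum sublist.

Let $B$ be the matrix of its $p\le2(k+1)^t+1$ distinct vectors, and let $\xi$ be the vector of their multiplicities. By Cramer's rule, each extreme ray of the cone $\{g\ge0:Bg=0\}$ has an integer generator with at most $k+1$ nonzero entries, each the absolute value of a minor of $B$. By Hadamard's inequality, its $\ell_1$-norm is at most $\Gamma=(k+1)k^{t+2}t^{k/2}$.

By Carathéodory's theorem, $\xi$ is a nonnegative combination of at most $p$ such generators. If a generator $g$ has coefficient at least 1, then $g\le\xi$, and minimality gives $g=\xi$. Otherwise all coefficients are below 1. In both cases $\|\xi\|_1\le p\Gamma$. The original length is at most $k^{t+1}+p\Gamma=k^{O(t)}t^{k/2}$.

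**Projective planes.** Let $v=q^2+q+1$. Index the rows and columns of a binary matrix $P$ by the one-dimensional subspaces of $\mathbb F_q^3$, with entry 1 for orthogonal pairs. Then $P$ is symmetric, has $q+1$ ones in each column, and satisfies $P^2=qI+\mathbf 1\mathbf 1^\top$.

For $L\ge1$, consider unknowns $\xi^0,\dots,\xi^{2L}\in\mathbb Q^v$ and the equations
$$\xi^{h+1}+P\xi^h=0\ \ (0\le h<2L),\qquad \mathbf 1^\top\xi^{2L}=0,\qquad \xi^0_{i+1}+\xi^{2L}_i=0\ \ (1\le i\le v-2).$$
The coefficient matrix is binary, and each of its columns has at most $q+2\le t$ ones. There are $(2L+1)v-1$ equations in $(2L+1)v$ unknowns, so a nonzero solution exists.

In any solution $\xi^{2L}=P^{2L}\xi^0$. The middle equation gives $\mathbf 1^\top\xi^0=0$, and hence $\xi^{2L}=q^L\xi^0$. The last equations then read $\xi^0_{i+1}=-q^L\xi^0_i$. Together with $\mathbf 1^\top\xi^0=0$, they determine the solution from $\xi_1^0$. So the solutions form a line, on which
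$$|\xi^{2L}_{v-1}|=q^{L(v-1)}\,|\xi^0_1|.$$

Take the integer solution whose entries have greatest common divisor 1 and $\xi^0_1>0$. Repeat each column as often as the absolute value of its unknown, with the sign of that unknown. A nonempty proper zero-sum subfamily would give a shorter nonzero integer point on the line, so this family is minimal. Its overlap is at most $t$ and its length is at least $q^{L(v-1)}$.

For $k\ge3v$, take the largest $L$ with $(2L+1)v-1\le k$, so that $L\ge k/(2v)-2$. Bernoulli's inequality gives $(q/(q-1))^v\ge1+v/(q-1)\ge q$, which means $q^{1-1/v}\ge q-1$. By Theorem 2,
$$R_t(k)\ \ge\ q^{L(v-1)}\ \ge\ q^{-2v}\,(q-1)^{k/2}.$$
By the prime number theorem, the largest prime $q\le t-2$ is $(1-o(1))t$. Combining this with the upper bound gives the final assertion. ∎
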